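\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\sym}{sym}

\title[Global minimization of cohesive fracture energies]{On a quasi-polynomial approximation scheme for discrete cohesive fracture in linearized and finite elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The global minimization of finite element fracture energies is studied. Every interior face of the mesh may crack, and the surface energy is concave in the opening. The body is a fixed Lipschitz polyhedron of dimension $d\ge2$, clamped on a fixed polyhedral part. The mesh is quasi-uniform and the material contrast is bounded. The bulk energy is that of linearized elasticity, or of finite elasticity with quadratic growth, without a non-interpenetration constraint. For the $\ell^\tau$ law with fixed $\tau$, and for the SCAD, MCP and Griffith laws, a deterministic algorithm reaches the energy $(1+\delta)\inf J+\eta$ in $\exp((\log M)^C\delta^{1-d})$ real-number operations. Here $M$ bounds the number of elements, the size of the data, $1/\delta$ and $1/\eta$. The proof rests on a geometric rigidity estimate for cracked finite element deformations, valid in every dimension with logarithmic losses. Exact minimization is shown to be NP-hard for $d=3$.
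\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the computation of global minimizers of nonconvex nonsmooth energies from fracture mechanics, when the path of the crack is not known in advance.

In the variational theory of fracture \cite{FM}, the state of a body at each load step minimizes the sum of an elastic energy and a surface energy. In cohesive models the latter is a concave function $\phi$ of the opening. Existence proofs for the resulting evolutions, see e.g.\ \cite{DZ,CF}, use that the minimization is global.

Ghilli and Kunisch \cite{GK} write a load step in the form
\begin{equation}\label{GKprob}
\min_x\ \tfrac12|Ax-b|_2^2+\sum_i\phi((\Lambda x)_i),
\end{equation}
where $\Lambda$ extracts the jumps of a scalar displacement across a prescribed line and $\phi$ is the $\ell^\tau$, SCAD or MCP penalty. Their evolution is defined by global minimizers, whereas their monotone scheme is proved to approach stationary points of a regularized problem. The difference matters. For $\phi(t)=|t|^\tau$ with $\tau<1$, the uncracked elastic equilibrium is a local minimizer under every load. Evolutions of critical points \cite{ACFS} and the backtracking method \cite{Bo} do not bound the distance from the minimal energy either.

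For general $A$, problems of this type are NP-hard \cite{AW}. Approximation guarantees exist for scalar problems from imaging. Graph cuts give the factor $2$ for the Potts penalty \cite{BVZ}, the factor $2+\sqrt2$ for the truncated linear penalty, and a factor growing with the truncation level for the truncated quadratic one \cite{KVT}. These methods need an energy made of pairwise interactions between labels. In elasticity the energy controls the gradient only up to rotations, and we know of no published guarantee in that case.

We show that the minimal energy can be approximated to any fixed relative accuracy, and to any polynomially small absolute accuracy, in quasi-polynomial time (Theorems \ref{thm:alg} and \ref{thm:main}). The result holds in every dimension, on unstructured meshes whose interior faces may all crack, in linearized and in finite elasticity. It covers the three laws of \cite{GK} and Griffith's law, with or without irreversibility. We assume a fixed Lipschitz geometry, a quasi-uniform mesh, bounded material contrast, quadratic growth of the bulk energy and polynomially bounded data. Interpenetration is not excluded.

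The central step is to show that a cracked body is close to one rigid motion on most of any ball, with an error controlled by the fracture energy. For the linearized strain and small jump sets this is the Korn--Poincar\'e inequality of Chambolle, Conti and Francfort \cite{CCF}, see also \cite{CCS}. In finite elasticity, the estimate of Friesecke, James and M\"uller \cite{FJM} allows no cracks, and \cite{CGP} treats vanishing elastic energy. The quantitative results with cracks known to us are planar \cite{FS} or penalize the curvature of the free surface \cite{FKZ}. Theorem \ref{thm:rig} gives an estimate for finite element maps in every dimension, with no condition on the shape of the crack, at the price of logarithmic factors and a small additive term. We start from a crude bound containing the area of the crack. We then square that term repeatedly, by linearizing at all scales.

Several ideas are borrowed. Integration of the strain along segments goes back to Kohn \cite{Ko} and is used with cracks in \cite{CCF}. Gluing rigid motions over Whitney cubes follows \cite{Jo,DM}. The shifted dyadic dissection is that of Arora's scheme for the travelling salesman problem \cite{Ar}, and the elimination of unknowns is nonserial dynamic programming \cite{BB}.

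Subsection \ref{ss:ass} lists the assumptions. Subsections \ref{ss:rig} and \ref{ss:coh} contain the rigidity estimates, and subsection \ref{ss:red} derives from them a reduced problem with almost the same minimum. Section \ref{s:alg} gives the algorithm. It is applied to the standard fracture laws in subsection \ref{ss:app} and compared with exact minimization in subsection \ref{ss:hard}.

\section{Rigidity and reduced problem}

\subsection{Assumptions}\label{ss:ass}
Let $\Omega_0\subset\R^d$, $d\ge2$, be a connected open Lipschitz polyhedron of diameter at most $1$ containing the origin. Let $D_0\subset\Omega_0$ be a nonempty open polyhedral Lipschitz set, not necessarily connected. We take the mesh size as unit of length and put $\Omega=N\Omega_0$ and $D=ND_0$, with $N\ge2$.

Balls $B(p,\ell)$ and distances between points or subsets of $\R^d$ refer to the \emph{maximum norm}. The symbol $|\cdot|$ denotes the Euclidean norm of vectors and matrices, and the measure of sets.

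We are given a conforming mesh of $\overline\Omega$ with $n$ simplices $T$, called elements, such that $\overline D$ is a union of elements. Each element has Euclidean diameter at most $1$ and contains a ball of radius $\sigma>0$. Thus $n$ is comparable to $N^d$. By a face we mean an interior $(d-1)$-dimensional face.

Let $X$ be the space of maps $y:\Omega\to\R^d$ which are affine on each element, with no continuity requirement. For $g\in X$ let $X_g=\{y\in X: y=g\text{ on }D\}$. We consider
\begin{equation}\label{prob}
\inf_{y\in X_g}J(y),\qquad J(y)=\sum_TW_T(\nabla y|_T)+\sum_F\theta_F([y]_F),
\end{equation}
where the affine map $[y]_F$ is the jump of $y$ across the face $F$. Discretizations with cohesive interfaces between the elements go back to \cite{XN,CO}. Two cases are treated:
\begin{itemize}
\item[(a)] linearized elasticity, where $\mathcal K$ is the space of skew matrices;
\item[(b)] finite elasticity, where $\mathcal K=SO(d)$.
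\end{itemize}
A \emph{rigid motion} is an affine map with gradient in $\mathcal K$. The reference position is $y=0$ in case (a) and $y(p)=p$ in case (b). With $\|\zeta\|=\max_F|\zeta|$, we assume for some $\kappa\ge1$:
\[
{\bf(H)}\ \begin{cases}
\text{(i)}&\phi:[0,\infty)\to[0,\infty)\text{ is concave and nondecreasing},\ \phi(0)=0,\ \phi\not\equiv0;\\
\text{(ii)}&W_T\ge\kappa^{-1}\dist^2(\cdot,\mathcal K),\ W_T=0\text{ on }\mathcal K,\text{ and }\sqrt{W_T}\text{ is }\kappa\text{-Lipschitz};\\
\text{(iii)}&\kappa^{-1}\phi(\|\zeta\|)\le\theta_F(\zeta)\le\theta_F(\zeta')+\kappa\phi(\|\zeta-\zeta'\|)\text{ for all affine }\zeta,\zeta'.
\end{cases}
\]
The function $\phi$ is subadditive, and it may be discontinuous at $0$. We call the energy \emph{brittle} if each $\theta_F$ takes one value on all nonzero jumps and is not larger at zero.

The main example is
\begin{equation}\label{law}
\theta_F(\zeta)=\lambda_F\int_F\phi(\max\{|\zeta|,\gamma\})\,d\mathcal H^{d-1}.
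\end{equation}
Here the $\lambda_F$ lie between two fixed positive constants, and the function $\gamma\ge0$ records the largest earlier opening. Concavity gives the lower bound in (H)(iii), and subadditivity gives the upper bound. The $\ell^\tau$, SCAD and MCP penalties satisfy (H)(i). So does Griffith's law, $\phi(t)=\lambda$ for $t>0$, for which \eqref{law} is brittle.

\begin{remark}
In case (a), let $W_T$ be quadratic and let $\theta_F$ be the sum of $\phi$ over the moduli of the components of the nodal jumps. Then \eqref{prob} has the form \eqref{GKprob}.
\end{remark}

Throughout, $C$ and the numbered constants depend only on $d,\Omega_0,D_0,\sigma,\kappa$. \emph{They do not depend on $\phi$}, so the rescaling of the cohesive law caused by our unit of length is harmless. We fix an integer $L\ge2$ with $2^L\ge N$ and set $\eps=2^{-L}$. For $y\in X$ and $U\subset\R^d$ we write
\[
e_T=\dist(\nabla y|_T,\mathcal K),\qquad j_F=\|[y]_F\|,\qquad
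E(U)=\sum_{T\cap U\ne\emptyset}e_T^2+\sum_{F\cap U\ne\emptyset}\phi(j_F),
\]
and $e$ for the function equal to $e_T$ on $T$. Note that $E(\R^d)\le\kappa J(y)$.

\subsection{Rigidity in the presence of cracks}\label{ss:rig}
For $B=B(p,\ell)\subset\Omega$ let $B'=B(p,\ell/2)$. Fix $\alpha=\frac14(\sigma/4)^d$ and define
\[
\dev_B(y,a)=\min\bigl\{t\ge0:\ |B'\cap\{|y-a|>t\}|\le\alpha|B'|\bigr\},\qquad
s(B)=\min_{a\text{ rigid}}\dev_B(y,a).
\]
We often use the following fact:
\begin{equation}\label{aff}
\text{if $a$ is affine and $|a|\le t$ on half of a ball of radius $\ell$, then $|\nabla a|\le Ct/\ell$.}
\end{equation}
It holds because $\{|a|\le t\}$ lies in a slab of width $Ct/|\nabla a|$. In particular $s(B)$ is attained.

Two balls $B_1,B_2$ are \emph{linked} if $B_1'\cap B_2'$ contains a ball of radius $\ell/8$, where $\ell$ is the larger radius. The two exceptional sets cover at most half of that ball. Hence, for affine $a_1,a_2$,
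\begin{equation}\label{link}
\sup_{B_1\cup B_2}|a_1-a_2|+\ell|\nabla a_1-\nabla a_2|\le C\bigl(\dev_{B_1}(y,a_1)+\dev_{B_2}(y,a_2)\bigr).
\end{equation}

Let $p,q$ be independent and uniformly distributed in $B'$, where $B$ has radius $\ell$. For each $t\in[0,1]$ the point $(1-t)p+tq$ has density at most $2^d/|B'|$. Therefore, for Borel $h\ge0$ and every hyperplane $H$,
\begin{equation}\label{seg}
\mathbb E\int_{[p,q]}h\le C\ell^{1-d}\int_{B'}h,\qquad
\mathbb E\sum_{z\in[p,q]\cap H}h(z)\le C\ell^{1-d}\int_{B'\cap H}h\,d\mathcal H^{d-1}.
\end{equation}
The second bound follows from the first by thickening $H$. Consequently $[p,q]$ meets a given ball of radius $\lambda\le\ell$ with probability at most $C(\lambda/\ell)^{d-1}$.

The first lemma is a weak form of the inequality of \cite{CCF}, in which the strain on a small set is ignored.

\begin{lem}\label{lem:lin}
There is $c_0\in(0,1)$ with the following property. Let $B\subset\Omega$ have radius $\ell$, and let $Z$ be a union of balls whose radii satisfy $\sum_i\lambda_i^{d-1}\le c_0\ell^{d-1}$. For $u\in X$ let $\nu=|\sym\nabla u|\,dp+|[u]|\,\mathcal H^{d-1}$, where the second part is carried by the faces. Then some affine $a$ with skew gradient satisfies
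\[
\dev_B(u,a)\le C\ell^{1-d}\nu(B'\setminus Z).
\]
\end{lem}

\begin{proof}
Let $\beta>0$ be a small constant and put $t=C\beta^{-1}\ell^{1-d}\nu(B'\setminus Z)$. Call $(p,q)$ good if
\[
|(u(p)-u(q))\cdot(p-q)|\le t|p-q|.
\]
Almost surely the left side is at most $|p-q|$ times the sum of $\int_{[p,q]}|\sym\nabla u|$ and of the jumps met by the segment. By \eqref{seg} and Markov's inequality, a pair is bad with probability at most $\beta$, provided $c_0$ is small enough.

Fix $d+1$ balls of radius $\ell/C$ in $B'$ such that any choice of one point $p_i$ from each gives a uniformly nondegenerate simplex. Choose the $p_i$ at random. The probability that some $(p_i,p_k)$ is bad is at most $C\beta$. So is the expected fraction of points $q\in B'$ for which some $(p_i,q)$ is bad. For small $\beta$ we can thus fix the $p_i$ so that all $(p_i,p_k)$ are good and this fraction is at most $\alpha$.

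Let $S$ be the symmetric gradient of the affine interpolant of $u$ at the $p_i$. Its quadratic form is bounded by $t$ on the unit vectors along the edges of the simplex, so $|S|\le Ct/\ell$ after division by the edge lengths; explicitly, $|(p_i-p_k)\cdot S(p_i-p_k)|\le t|p_i-p_k|$. Hence some $a$ with skew gradient satisfies $|u(p_i)-a(p_i)|\le Ct$ for all $i$.

If all $(p_i,q)$ are good, then $|(u-a)(q)\cdot(q-p_i)|\le Ct\ell$ for all $i$. Subtracting gives $|(u-a)(q)\cdot(p_i-p_0)|\le Ct\ell$, and therefore $|(u-a)(q)|\le Ct$.
\end{proof}

Now fix $y\in X$ and an arbitrary set $\Sigma$ of faces, on which the jumps of $y$ are not controlled. Define
\[
\mu=e\,dp+\sum_{F\notin\Sigma}|[y]_F|\,\mathcal H^{d-1}|_F,\qquad
r(B)=\frac{\mu(B)}{\ell^d},\qquad
\chi(B)=\frac{\#\{F\in\Sigma:F\cap B\neq\emptyset\}}{\ell^{d-1}},
\]
and $\rho(B)=\min\{1,s(B)/\ell\}$, where $\ell$ is the radius of $B$.

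\begin{lem}\label{lem:crude}
Assume (b). After decreasing $c_0$, there is $C_1\ge1$ such that every ball $B\subset\Omega$ satisfies
\begin{align}
s(B)&\le C\ell(1+r(B))\quad\text{if }\chi(B)\le c_0,\label{crude1}\\
\rho(B)^2&\le C_1(r(B)+\chi(B)).\label{crude2}
\end{align}
\end{lem}

\begin{proof}
Write $r=r(B)$ and $\chi=\chi(B)$. If $[p,q]$ avoids $\Sigma$, then $|y(p)-y(q)|$ exceeds $|p-q|$ by at most $\int_{[p,q]}e$ plus the jumps met. By \eqref{seg}, for each $t>0$ there is $p_0\in B'$ such that
\[
|y(q)-y(p_0)|\le(\sqrt d+t)\ell
\]
outside a fraction $C(\chi+r/t)$ of $B'$. Taking $t=C(1+r)$ and the rigid motion $q\mapsto y(p_0)+q-p_0$ proves \eqref{crude1}.

For \eqref{crude2} we may assume that $r+\chi$ is small. Take $t=1$, and let $z$ be the composition of $y$ with the projection onto the Euclidean ball of centre $y(p_0)$ and radius $(\sqrt d+1)\ell$. Then $z=y$ outside a fraction $C(r+\chi)$ of $B'$. The jumps of $z$ on $\Sigma$ are at most $C\ell$. Hence $|Dz|\le\sqrt d\,dp+\nu$ on $B'$, for a measure $\nu$ of mass at most $C(r+\chi)\ell^d$.

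We apply Lipschitz truncation (see \cite[Chapter 5]{AFP}). With $\mathcal M$ the maximal operator,
\[
|z(p)-z(q)|\le C|p-q|\bigl(\mathcal M|Dz|(p)+\mathcal M|Dz|(q)\bigr)
\]
for $p,q\in B'$ outside a null set, and $|\{\mathcal M\nu>1\}|\le C\nu(B')$. Extending $z$ from $\{\mathcal M\nu\le1\}$ gives a $C$-Lipschitz map $\tilde z$ equal to $y$ outside a fraction $C(r+\chi)$ of $B'$. Its gradient is bounded, and equals $\nabla y$ almost everywhere on $\{\tilde z=y\}$. Thus
\[
\int_{B'}\dist^2(\nabla\tilde z,SO(d))\le C(r+\chi)\ell^d.
\]
By \cite[Theorem 3.1]{FJM}, there is a rotation $R$ such that $\int_{B'}|\nabla\tilde z-R|^2$ is at most $C$ times the left side. The inequalities of Poincar\'e and Chebyshev now give $s(B)\le C\ell\sqrt{r+\chi}$.
\end{proof}

Estimate \eqref{crude2} is too weak for our purpose, since the strain may be much smaller than the crack density. The next theorem removes the crack density from the right side and gives linear dependence on the strain.

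\begin{theorem}\label{thm:rig}
Assume (a) or (b). There is $C_*$ such that, for every $y\in X$, every set of faces $\Sigma$ and every ball $B\subset\Omega$ of radius $\ell$ with $\chi(B)\le L^{-C_*}$,
\[
s(B)\le CL^2\ell\,\bigl(r(B)+2^{-L}\bigr).
\]
\end{theorem}

\begin{proof}
In case (a), cover each face of $\Sigma$ meeting $B$ by a ball of radius $2$ and apply Lemma \ref{lem:lin}. From now on assume (b).

\emph{Step 1.} Suppose that for some $\beta\in(0,1]$ and $\omega\ge0$,
\begin{equation}\label{ind}
\rho(B)^2\le2C_1r(B)+\omega\quad\text{for all balls }B\subset\Omega\text{ with }\chi(B)\le\beta.
\end{equation}
Let $c_1=10^{1-d}c_0$. We claim that, with $C_2\ge1$ independent of $\beta$ and $\omega$,
\begin{equation}\label{impr}
s(B)\le C_2L^2\ell\,(r(B)+\omega)\quad\text{for all balls }B\subset\Omega\text{ with }\chi(B)\le c_1\beta.
\end{equation}
Fix such a ball and put $b=L^2(r(B)+\omega)$. If $b\ge1$, the claim follows from \eqref{crude1}. Let $b<1$. Then \eqref{crude1} and \eqref{ind} give
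\begin{equation}\label{sqrtb}
s(B)\le C\ell\rho(B)\le C\ell\sqrt b.
\end{equation}

Consider the points $q\in B'$ with $\chi(B(q,\lambda))>\beta$ for some $\lambda\in(0,\ell/2]$. They include all points of $B'$ on faces of $\Sigma$. For such $q$, let $k_q\ge1$ be the number of faces of $\Sigma$ meeting $B(q,\lambda)$. These faces meet $B$ and lie in $B(q,\lambda+1)$, and $(\lambda+1)^{d-1}\le2^{d-1}k_q/\beta$. By Vitali's lemma, all these points are covered by the fivefold enlargements of a disjoint family of balls $B(q,\lambda+1)$. Let $Z$ be the union of the enlargements. Their radii satisfy
\[
\sum_i\lambda_i^{d-1}\le10^{d-1}\chi(B)\ell^{d-1}/\beta\le c_0\ell^{d-1}.
\]

Let $q\in B'\setminus Z$ be interior to an element $T$. Put $B_0=B$ and $B_i=B(q,2^{-i}\ell)$ for $1\le i\le L$. Consecutive balls are linked, and \eqref{ind} applies to each of them. Let $R_i$ be the gradient of a best rigid motion $a_i$ on $B_i$, with $a_0$ independent of $q$. By \eqref{link} and the boundedness of rotations,
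\[
|R_i-R_{i+1}|\le C(\rho(B_i)+\rho(B_{i+1})).
\]
The radius $\lambda$ of $B_L$ is at most $1$. Hence $T\cap B_L'$ contains a ball of radius $\sigma\lambda/2$, whose measure is at least $2\alpha|B_L'|$. Since $y$ is affine there, \eqref{aff} gives $|\nabla y(q)-R_L|\le Cs(B_L)/\lambda$. If $R(q)$ is a rotation nearest to $\nabla y(q)$, we obtain
\begin{equation}\label{rot}
|R(q)-R_0|^2\le Ce(q)+CL\sum_{i=0}^L\rho(B_i)^2\le Ce(q)+CL\sum_{i=0}^L(r(B_i)+\omega).
\end{equation}

Set $u=R_0^{\top}(y-a_0)$. Every rotation $P$ satisfies $\sym(P-I)=-\frac12(P-I)^\top(P-I)$. Hence
\[
|\sym\nabla u(q)|\le e(q)+|R(q)-R_0|^2,\qquad|[u]|=|[y]|.
\]
By Fubini's theorem, $\int_{B'}r(B(q,\lambda))\,dq\le2^d\mu(B)$ for $\lambda\le\ell/2$. Integrating \eqref{rot}, we see that the measure of Lemma \ref{lem:lin} satisfies $\nu(B'\setminus Z)\le Cb\ell^d$. The lemma gives an affine $a$ with skew gradient $S$ and $\dev_B(u,a)\le Cb\ell$.

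Since $\dev_B(u,0)=s(B)$, estimates \eqref{link} and \eqref{sqrtb} yield $|S|\le C\sqrt b$. The affine map $a_0+R_0a$ has gradient $R_0(I+S)$, which lies within $C|S|^2\le Cb$ of the rotation $R_0\exp S$. So this map is within $Cb\ell$ of a rigid motion on $B$. As $\dev_B(y,a_0+R_0a)=\dev_B(u,a)$, this proves \eqref{impr}.

\emph{Step 2.} Put
\[
\Gamma=2C_2^2L^4,\qquad\beta_k=\frac{c_1^k}{2C_1\Gamma},\qquad\omega_k=\frac{2^{-2^k}}{\Gamma}.
\]
We show by induction that \eqref{ind} holds for $(\beta_k,\omega_k)$. For $k=0$ this follows from \eqref{crude2}, since $C_1\beta_0=\omega_0$. Assume it for $k$, and let $\chi(B)\le\beta_{k+1}$. If $r(B)\ge\beta_0$, then \eqref{crude2} gives $\rho(B)^2\le2C_1r(B)$. If $r(B)<\beta_0$, then \eqref{impr} gives
\[
\rho(B)^2\le\Gamma r(B)^2+\Gamma\omega_k^2\le r(B)+\omega_{k+1}.
\]
This completes the induction. For $k=\lceil\log_2L\rceil$ we have $\omega_k\le2^{-L}$ and $c_1\beta_k\ge L^{-C_*}$, and \eqref{impr} is the assertion.
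\end{proof}

\subsection{Rigidity for concave cohesive laws}\label{ss:coh}
Two rigid motions differing by $t$ on a cube of side $\ell$ can be joined elastically or by a crack. The cheaper option costs about
\[
G_\ell(t)=\min\{\ell^{d-2}t^2,\ \ell^{d-1}\phi(t)\}.
\]
This function is nondecreasing and satisfies $G_\ell(kt)\le k^2G_\ell(t)$ for $k\ge1$. It changes by a bounded factor when $\ell$ does.

\begin{proposition}\label{prop:coh}
Assume (H)(i) and either (a) or (b). For every $y\in X$ and every ball $B\subset\Omega$ of radius $\ell$,
\[
G_\ell(s(B))\le L^C\bigl(E(B)+\eps^2\ell^d\bigr).
\]
\end{proposition}

\begin{proof}
We may assume $s=s(B)>0$. Take $\Sigma=\{F:j_F>s\}$. If $\chi(B)>L^{-C_*}$, then $E(B)\ge L^{-C_*}\ell^{d-1}\phi(s)$, and we are done.

Otherwise Theorem \ref{thm:rig} applies. By concavity, $j_F\le s\phi(j_F)/\phi(s)$ for $F\notin\Sigma$. Using the Cauchy--Schwarz inequality for the bulk part of $\mu$, we get
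\[
s\le CL^2\Bigl(\ell^{1-d/2}E(B)^{1/2}+\ell^{1-d}\frac{sE(B)}{\phi(s)}+\ell\eps\Bigr).
\]
According to which term is largest, either $\ell^{d-2}s^2\le CL^4E(B)$, or $\ell^{d-1}\phi(s)\le CL^2E(B)$, or $\ell^{d-2}s^2\le CL^4\eps^2\ell^d$.
\end{proof}

We call a rigid motion $a$ a \emph{fit} of $y$ on $B$ if $\dev_B(y,a)\le2\sqrt d\,(s(B)+\eps)$.

\begin{lem}\label{lem:chain}
Let $k,\ell\ge1$. Let $B_1,B_2\subset\Omega\cap B(p,k\ell)$ be balls of radii at least $\ell/k$, with fits $a_1,a_2$. Then, with $C$ depending also on $k$,
\[
G_\ell\Bigl(\sup_{B(p,k\ell)}|a_1-a_2|\Bigr)\le L^C\bigl(E(B(p,C\ell))+\eps^2\ell^d\bigr).
\]
\end{lem}

\begin{proof}
Since $\Omega_0$ is a connected Lipschitz domain, the two centres are joined by a curve of length at most $C\ell$ which stays at distance at least $\ell/C$ from $\partial\Omega$. Shrink $B_1$ concentrically, slide it along the curve in short steps, and enlarge it to $B_2$. This gives a chain of at most $C$ consecutively linked balls in $\Omega\cap B(p,C\ell)$, with radii comparable to $\ell$. By \eqref{link}, the supremum is at most $C\sum(s(B)+\eps)$, summed over the chain. Now apply Proposition \ref{prop:coh}.
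\end{proof}

\subsection{A reduced problem}\label{ss:red}
Let $\delta\in(0,1)$ and $R\ge\max\{1,\sup|g|\}$, and assume
\begin{equation}\label{par}
2^L\ge NR/\delta,\qquad K=L^{C_3}/\delta,
\end{equation}
where $C_3$ is a large constant. We construct a finite family of maps in $X_g$ which have few degrees of freedom near the hyperplanes of a dyadic dissection.

\emph{The partition.} Let $m=\lceil\log_2N\rceil$ and choose a shift $o\in\{0,\dots,2^m-1\}$. For $0\le j\le m$ let $H_j$ be the union of the hyperplanes $\{p_i\in o+2^j\mathbb Z\}$, $1\le i\le d$. They bound the half-open dyadic cubes of side $2^j$. Define the $1$-Lipschitz functions
\[
h_0(p)=\max_{0\le j\le m}\bigl(2^j/K-\dist(p,H_j)\bigr),\qquad h(p)=\min\{h_0(p),\dist(p,D)\}.
\]
Consider the dyadic cubes $Q$, of side $\ell_Q$, such that $\ell_Q=1$ or $h\ge4\ell_Q$ on $Q$. Let $\mathcal P$ consist of the maximal ones that meet $\overline\Omega$. Since $h\le2^m$, each $Q\in\mathcal P$ has a parent which fails the condition. Therefore
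\begin{equation}\label{whit}
h<10\ell_Q\quad\text{on }Q.
\end{equation}
Write $Q\sim Q'$ if $\dist(Q,Q')\le2\max\{\ell_Q,\ell_{Q'}\}$. By \eqref{whit}, the sides of such neighbours differ by a factor at most $5$. Hence each cube has at most $C$ neighbours. Normalizing the functions $(1-\dist(\cdot,Q)/\ell_Q)_+$ gives a partition of unity $\psi_Q$ on $\overline\Omega$ with $|\nabla\psi_Q|\le C/\ell_Q$.

Call $Q$ a \emph{grip cube} if $\dist(Q,D)\le10\ell_Q$. For each $Q\in\mathcal P$ choose a ball $B_Q\subset\Omega$ of radius $\ell_Q/C$ within distance $C\ell_Q$ of $Q$, with $B_Q\subset D$ if $Q$ is a grip cube. This is possible because $\Omega_0$ and $D_0$ are Lipschitz.

A node $v$ is \emph{free} if $h_0(v)\le1$. It is \emph{clamped} if it is not free and lies in $\overline D$, and \emph{coarse} otherwise. Free and clamped nodes lie in cubes of side $1$.

\emph{The unknowns.} Let $C_0$ be a large constant. Fix a set $\mathcal R$ of at most $2^{CL}$ rigid motions which approximates within $\eps$ on $\overline\Omega$ every rigid motion bounded there by $2^{C_0L}$. If $|y|\le R+d$, then $s(B_Q)\le C(R+N)$. By \eqref{aff}, a best rigid motion on $B_Q$ is then bounded by $CN(R+N)$ on $\Omega$. So some $a\in\mathcal R$ satisfies $\dev_{B_Q}(y,a)\le s(B_Q)+\eps$.

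Each $Q\in\mathcal P$ carries a motion $a_Q\in\mathcal R$. For a grip cube it is a fixed fit of $g$ on $B_Q$, and hence a fit of every $y\in X_g$. To find one, take the smallest $t\in\{\eps,2\eps,4\eps,\dots\}$ for which some $a\in\mathcal R$ satisfies $|g-a|_\infty\le t$ on a fraction $1-\alpha$ of $B_Q'$. This only requires volumes of polyhedra. For all other cubes, $a_Q$ is an unknown.

For a node $v$, let $V_v$ consist of the points of $\eps\mathbb Z^d$ of norm at most $R+d$, together with the values $g|_T(v)$ for the elements $T\subset\overline D$ containing $v$. There is one further unknown $\xi_{T,v}\in V_v$ for each element $T\not\subset\overline D$ and each of its free vertices $v$.

\emph{The map defined by the unknowns.} Let $3Q$ be the closed concentric cube of side $3\ell_Q$, and put
\[
t_Q=\max_{Q'\sim Q}\ \max_{3Q}|a_{Q'}-a_Q|.
\]
Call $Q$ \emph{sharp} if $\phi(t_Q)<t_Q^2/\ell_Q$. For each clamped node $v$ fix an element $T(v)\subset\overline D$ containing it. Define $\hat x\in X_g$ by the following nodal values on the elements $T\not\subset\overline D$:
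\begin{equation}\label{xhat}
\hat x|_T(v)=\begin{cases}
\xi_{T,v}&\text{if $v$ is free},\\
g|_{T(v)}(v)&\text{if $v$ is clamped},\\
a_Q(v)&\text{if $v$ is coarse and lies in a sharp cube }Q,\\
\sum_{Q'}\psi_{Q'}(v)a_{Q'}(v)&\text{otherwise}.
\end{cases}
\end{equation}
An element $T\not\subset\overline D$ is \emph{changed} if it has a vertex which is not free. Let $\hat e_T=\dist(\nabla\hat x|_T,\mathcal K)$. On each changed element with $\hat e_T>\eps$ and $\phi(\hat e_T)<\hat e_T^2$, replace $\hat x|_T$ by a member of $\mathcal R$ uniformly nearest to it on $T$. The resulting map is denoted by $x\in X_g$.

\begin{theorem}\label{thm:red}
Assume (H), \eqref{par} and either (a) or (b). For every $y\in X_g$ with $|y|\le R$, there are a shift and values of the unknowns such that
\[
J(x)\le(1+\delta)J(y)+Cn(\eps+\phi(\eps)).
\]
For brittle energies the term $\phi(\eps)$ can be omitted.
\end{theorem}

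\begin{proof}
\emph{Step 1: rounding.} At each node $v$, round all values of $y$ to a nearest point of $V_v$ by a fixed rule. This leaves $y$ unchanged on $D$. By (H) and $\eps\le\delta$, the new energy is at most $(1+\delta/3)J(y)+Cn(\eps+\phi(\eps))$. Equal values stay equal, so a brittle surface energy does not increase.

We denote the rounded map again by $y$. It remains to prove
\begin{equation}\label{goal}
J(x)\le(1+\delta/3)J(y)+Cn\eps.
\end{equation}
For any shift, choose $\xi_{T,v}=y|_T(v)$, and let each unknown $a_Q$ be a fit of $y$ on $B_Q$. Then $x=y$ on all elements which are not changed.

\emph{Step 2: reduction to the strains of $\hat x$.} By \eqref{aff}, the nodal values of $\hat x$ are at most $CN(R+N)$. On a replaced element, $\hat x$ is therefore within $\hat e_T$ of a rigid motion bounded by $2^{C_0L}$ on $\Omega$. So the replacement moves $\hat x|_T$ by at most $\hat e_T+\eps\le2\hat e_T$. It sets the bulk energy of $T$ to zero, and $\phi(2\hat e_T)\le2G_1(\hat e_T)$. On a changed element which is not replaced, $W_T\le C\hat e_T^2\le C(G_1(\hat e_T)+\eps^2)$.

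At a node $v$, each jump of $\hat x$ is either zero or the difference of two values taken by $y$ at $v$. Since $\Omega$ is Lipschitz, the elements containing $v$ are connected through faces containing $v$. Hence this jump is at most $\sum_{F\ni v}j_F$. From (H)(iii) and the subadditivity of $\phi$ we obtain
\begin{equation}\label{step2}
J(x)\le J(y)+C\sum_{T\text{ changed}}\bigl(G_1(\hat e_T)+E(T)+\eps^2\bigr).
\end{equation}

\emph{Step 3: the cost of one cube.} Call $Q\in\mathcal P$ \emph{active} if it contains a node which is not free. Let $Q^*$ be its $C\ell_Q$-neighbourhood, with $C$ large, and put $E_Q=E(Q^*)+\eps^2\ell_Q^d$. Lemma \ref{lem:chain} gives
\begin{equation}\label{tQ}
G_{\ell_Q}(t_Q)\le L^CE_Q.
\end{equation}
Suppose that $T$ has a vertex in $Q$. Then $T\subset3Q$, and every $Q'$ with $\psi_{Q'}\not\equiv0$ on $T$ is a neighbour of $Q$. In particular $|\hat x-a_Q|\le t_Q$ at the coarse vertices of $T$. We charge each changed element to an active cube as follows.

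(1) All vertices are coarse, and none lies in a sharp cube. Let $Q$ contain one of them. The map $\sum_{Q'}\psi_{Q'}(a_{Q'}-a_Q)$ is $Ct_Q/\ell_Q$-Lipschitz on $T$, so $\hat e_T\le Ct_Q/\ell_Q$. At most $C\ell_Q^d$ such elements are charged to $Q$. Their values $G_1(\hat e_T)$ sum to at most $C\ell_Q^{d-2}t_Q^2=CG_{\ell_Q}(t_Q)$.

(2) All vertices are coarse, and one lies in a sharp cube $Q$. If all of them lie in $Q$, then $\hat e_T=0$. Otherwise $T$ meets $\partial Q$ and $\hat e_T\le Ct_Q$. There are at most $C\ell_Q^{d-1}$ such elements. They contribute at most $C\ell_Q^{d-1}\phi(t_Q)=CG_{\ell_Q}(t_Q)$.

(3) Some vertex is free or clamped. Let $Q$ contain a vertex of $T$ which is not free. Then $Q$ has a neighbour of side $1$, so $\ell_Q\le5$, and at most $C$ elements are charged to it. At a free or clamped vertex $v$ we have $\hat x|_T(v)=y|_{T'}(v)$ for some element $T'\ni v$. Let $a'$ be a best rigid motion on a ball of radius $\sigma$ in $T'$. By \eqref{aff}, $|y-a'|\le Ce_{T'}$ on $T'$. Lemma \ref{lem:chain} applies to $a'$ and $a_Q$, and gives $G_1(|\hat x|_T(v)-a_Q(v)|)\le L^CE_Q$. Together with \eqref{tQ}, this yields $G_1(\hat e_T)\le L^CE_Q$.

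The terms $E(T)$ of the elements charged to $Q$ sum to at most $CE(Q^*)$. Moreover $\sum_Q\ell_Q^d\le Cn$ and $L^C\eps^2\le C\eps$. Thus \eqref{step2} and \eqref{tQ} give
\begin{equation}\label{step3}
J(x)\le J(y)+L^C\sum_{Q\text{ active}}E(Q^*)+Cn\eps.
\end{equation}

\emph{Step 4: choice of the shift.} An active cube $Q$ contains a node $v$ with $h_0(v)>\ell_Q$. So $\dist(v,H_j)+\ell_Q<2^j/K$ for some $j$, and in particular $2^j>K$. If an element or a face meets $Q^*$, its barycentre is therefore within $C2^j/K$ of $H_j$.

For a given barycentre and a given $j$ with $2^j>K$, this happens for a fraction at most $C/K$ of the shifts. There are at most $L+1$ values of $j$. For each shift, an element or a face meets at most $C$ of the sets $Q^*$ of each size, hence at most $CL$ in total. Averaging over the shifts, we find one with
\[
\sum_{Q\text{ active}}E(Q^*)\le\frac{CL^2}{K}E(\R^d)\le\frac{CL^2}{K}J(y).
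\]
None of the constants so far depends on $K$. For $C_3$ large, \eqref{step3} implies \eqref{goal}.
\end{proof}

\section{Algorithm and applications}\label{s:alg}

We use exact real arithmetic. A comparison, an arithmetic operation, a square root, and an evaluation of $\phi$, $W_T$, $\theta_F$ or $\dist(\cdot,\mathcal K)$ each count as one operation.

Assign each term of $J(x)$ to the barycentre of its element or face. An unknown is \emph{shared} by a dyadic cube $P$ if it enters both a term assigned to a point of $P$ and a term assigned to a point outside $P$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For each shift $o$, set up the reduced problem of subsection \ref{ss:red}.
\item Go through the dyadic cubes $P$ meeting $\overline\Omega$, in order of increasing side. For each choice of values of the unknowns shared by $P$, tabulate the minimum of the sum of the terms in $P$ over the remaining unknowns.
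\item Combine the tables of the cubes of side $2^m$, and recover a minimizing choice of all unknowns.
\item Return the map $x$ of least energy among all shifts.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Assume (H), \eqref{par} and either (a) or (b). Algorithm 1 takes at most $\exp(L^C\delta^{1-d})$ operations and returns $x\in X_g$ with
\[
J(x)\le(1+\delta)\inf\{J(y):y\in X_g,\ |y|\le R\}+Cn\bigl(2^{-L}+\phi(2^{-L})\bigr).
\]
For brittle energies the term $\phi(2^{-L})$ can be omitted.
\end{theorem}

\begin{proof}
Give the unknown $a_Q$ the size $\ell=\ell_Q$ and a location $p\in Q$. Give $\xi_{T,v}$ the size $\ell=1$ and the location $p=v$. By \eqref{xhat}, an unknown enters only terms within distance $C\ell$ of $p$. Moreover $h_0(p)<10\ell$. This is clear for free nodes. For $a_Q$ it follows from \eqref{whit}, because $Q$ is not a grip cube.

Suppose that the unknown is shared by a cube $P$ of side $2^j$. Then $p$ is within $C\ell$ of $\partial P\subset H_j$, so
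\[
10\ell>h_0(p)\ge2^j/K-C\ell.
\]
Thus $\ell\ge2^j/(CK)$. At most $C(1+2^j/\ell)^{d-1}$ unknowns of size $\ell$ lie that close to $\partial P$. Summing over the dyadic sizes shows that $P$ shares at most $C(K^{d-1}+L)$ unknowns. Each of them takes at most $2^{CL}$ values.

The terms in a unit cube involve at most $C$ unknowns, so its table is found by enumeration. Let $P$ be larger. An unknown shared by $P$ is shared by one of its children, and an unknown entering two children is shared by both. Hence the table of $P$ is obtained by adding the tables of the children and minimizing over the unknowns shared by some child but not by $P$. The boundedly many cubes of side $2^m$ are combined in the same way.

The reduced problem is thus solved exactly, in $2^{CL(K^{d-1}+L)}$ operations per cube. The numbers of cubes and shifts, and the cost of the set-up, are at most $2^{CL}$. This gives the operation count, and Theorem \ref{thm:red} gives the energy bound.
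\end{proof}

\subsection{Application to the load steps of quasi-static fracture}\label{ss:app}
For the standard laws, the bound on the competitors can be removed.

\begin{lem}\label{lem:apriori}
Let $y\in X$ and $b\ge1$. Let $T_0,\dots,T_k$ be distinct elements, consecutive ones sharing a face. Suppose that $e_{T_i}\le b$ for all $i$, that $j_F\le b$ on the shared faces, and that $|y|\le b$ on $T_0$. Then $|y|\le Cn^2b$ on $T_k$.
\end{lem}

\begin{proof}
In case (b), $|\nabla y|\le\sqrt d+b$ on the chain. In case (a), the tangential derivatives on the two sides of a shared face differ by at most $Cb$. A skew matrix is determined by its restriction to a hyperplane, so consecutive gradients differ by at most $Cb$. Since $|\nabla y|\le Cb$ on $T_0$, we get $|\nabla y|\le Cnb$ on the chain. In both cases it remains to add up the increments of $y$.
\end{proof}

\begin{theorem}\label{thm:main}
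Assume (H) and either (a) or (b), with $\theta_F$ given by \eqref{law}. Let $\delta,\eta\in(0,1)$, and let $M\ge4$ be an upper bound for $n$, $\sup|g|$, $\sup\gamma$, $1/\delta$ and $1/\eta$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\phi(t)=\lambda t^\tau$, with $\tau\in(0,1]$ and $1/M\le\lambda\le M$;
\item[(ii)] $\phi(t)\le Mt$ and $\phi$ is constant on $[M,\infty)$, as for SCAD and MCP;
\item[(iii)] $\phi(t)=\lambda\le M$ for all $t>0$.
\end{itemize}
Then a deterministic algorithm computes $x\in X_g$ with
\[
J(x)\le(1+\delta)\inf_{X_g}J+\eta
\]
in at most $\exp((\log M)^C\delta^{1-d})$ operations. In case (i), $C$ depends also on $\tau$.
\end{theorem}

\begin{proof}
We have $J(g)\le M^C$, and it suffices to consider $y\in X_g$ with $J(y)\le J(g)$. Then $e_T\le M^C$ for all $T$. We show that some $y'\in X_g$ satisfies $|y'|\le M^C$ and $J(y')\le(1+\delta/3)J(y)$.

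In case (i), every jump is at most $M^C$. Every element is joined to $D$ by a chain, so Lemma \ref{lem:apriori} allows $y'=y$.

In case (ii), the set $\{|[y]_F|<M\}$ occupies a fraction at most $CM/j_F$ of $F$, because the jump is affine. Call $F$ broken if $j_F>C'M/\delta$, with $C'$ a large constant. In case (iii), call $F$ broken if $j_F>0$. In both cases a broken face satisfies
\[
\sup\theta_F\le(1+\delta/3)\theta_F([y]_F).
\]
Keep $y$ on the elements which can be joined to $D$ through unbroken faces. There $|y|\le M^C$ by Lemma \ref{lem:apriori}. Move all other elements to the reference position. Their bulk energy vanishes, and a face between two of them has the least possible energy. A face between a moved and a kept element is broken. This gives the required $y'$.

Finally apply Theorem \ref{thm:alg} with accuracy $\delta/3$, with $R=M^C$, and with $L$ equal to the integer part of a large multiple of $\log M$. The additive error is then at most $\eta$. In case (iii) we use that the energy is brittle.
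\end{proof}

\begin{remark}
With $\gamma=0$, Theorem \ref{thm:main} covers a load step of a reversible evolution, as in \cite{GK}. With $\gamma$ equal to the largest earlier opening, it covers an irreversible step, as in \cite{DZ}. The relative error refers to the whole of $J$. This includes the energy already dissipated and the energy of $g$ inside $D$. The latter vanishes for uncracked grips that move rigidly.
\end{remark}

\subsection{Comparison with exact minimization}\label{ss:hard}
A multiway cut of a graph with terminals is a set of edges whose removal separates all terminals from each other. Finding its minimal size is NP-hard for unweighted planar graphs of maximum degree $3$ \cite[Theorem 1.1]{JM}. A subdivision of such a graph can be drawn in polynomial time on a square grid of polynomial size \cite{Va}. Subdivision does not change the minimal cut.

\begin{proposition}
Let $d=3$, let $\Omega_0$ be a cube and $D_0$ its lower half, and let $W_T=\dist^2(\cdot,\mathcal K)$. In both cases (a) and (b), it is NP-hard to compute $\inf_{X_g}J$ within $1/3$. This holds already for brittle energies with $\kappa=4$, pre-existing cracks and polynomially bounded $g$.
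\end{proposition}

\begin{proof}
Divide $\Omega$ into lattice cubes of side $1/2$, and each of these into six simplices in the standard conforming way. Identify the grid points of the drawing with cubes in the layer just above $D$. Call the cube below the $i$-th terminal the $i$-th base. On it, let $g$ be the reference position translated by $in^5$ in the first coordinate. Elsewhere let $g$ be the reference position. We may assume that $n$ is large.

A nonzero jump costs $4$ on the faces inside the cubes of the drawing, and on the faces between a terminal and its base. It costs $1/2$ on each of the two triangles corresponding to an edge of the drawing. On all these faces $\theta_F(0)=0$. The remaining $J_0$ faces are already cracked, with $\theta_F\equiv1$. Let $k$ be the size of a minimal multiway cut. We claim that $\inf J=J_0+k$.

Remove a minimal cut, and translate each component containing a terminal together with its base. This gives $\inf J\le J_0+k$.

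Conversely, let $J(y)\le J_0+k$, so that $e_T^2\le k\le n$. Call a face intact if it was not already cracked and carries no jump. Two bases cannot be joined through intact faces, by Lemma \ref{lem:apriori} applied with $b=Cn$ to a translate of $y$. Label a simplex by $i$ if it is joined in this way to base $i$, and by $0$ if it is joined to none. The faces with different labels on their two sides, other than those already cracked, cost at most $J(y)-J_0$.

Suppose that a cube of the drawing carries two labels, or that the $i$-th terminal carries a label other than $i$. Give this cube a single label, namely $i$ in the terminal case. This saves at least $4$ and costs at most $3$, since the degree is at most $3$. Repeating the operation produces a multiway cut of size at most $J(y)-J_0$. Hence $J(y)\ge J_0+k$.
\end{proof}

In these examples $\inf J\le Cn$. So, unless $\mathrm P=\mathrm{NP}$, no algorithm for the class (H) in three dimensions reaches relative accuracy $\delta$ in time polynomial in both $n$ and $1/\delta$.

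\section{Conclusions}
Under (H), the discrete fracture problem with unknown crack path admits a quasi-polynomial approximation scheme for the $\ell^\tau$, SCAD, MCP and Griffith laws with polynomially bounded data. This holds in every dimension, in linearized and in finite elasticity. By Theorem \ref{thm:rig}, the state of a cracked body along a suitably placed interface can be described by polylogarithmically many rigid motions, at a small relative cost in energy.

The result concerns complexity, and the operation count is far too large for practical use. We have not addressed the convergence of \eqref{prob} under mesh refinement. Non-interpenetration and unbounded material contrast are not covered, and it remains open whether the running time can be made polynomial for fixed $\delta$.

\end{document}
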